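# ON THE NUMBER OF STATIONARY VALUES IN A CLASS OF SEMIALGEBRAIC OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Summary.** Outrata's necessary condition for minimizing $f(x)$ subject to $x\in S\subset\mathbf R^n$, $0\in F(x)\subset\mathbf R^m$ is expressed by Clarke normal cones. We determine how many objective values it can fail to exclude when $f$ is a polynomial of degree at most $d$, and $S$ and the graph of $F$ are closed sets described by at most $s$ such polynomials. For fixed $n,m$ and fixed sufficiently large $s$, the exact worst-case order as $d\to\infty$ is $d^{nm}$ if $m\ge n$, and $d^{\lfloor (n+m)^2/4\rfloor}$ if $m\le n$. It is attained with $F$ Lipschitz. With the limiting normal cone the order is $d^{n+m-1}$. For $n\ge4$ we also find, to within a factor of order $d$, the largest number of Clarke critical values of a Lipschitz function on $\mathbf R^n$ whose graph is described in the same way.

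*Keywords:* Set-valued map, Clarke normal cone, nonsmooth Sard theorem, Bézout bound, polar variety.

*AMS Subject Classification:* Primary: 49J52, Secondary: 90C46, 14P10.

## 1. INTRODUCTION

We study the problem

$$f(x)\to\inf\quad\text{subject to}\quad 0\in F(x),\quad x\in S,\tag{1.1}$$

with $S\subset\mathbf R^n$ and $F:\mathbf R^n\rightrightarrows\mathbf R^m$. Its feasible set is denoted by $Q$. Outrata [12] proved that a local solution $x$ admits a multiplier $y^*\in\mathbf R^m$ with

$$0\in\partial f(x)+F^*(y^*;x,0)+N_S(x).\tag{1.2}$$

Here $\partial$ and $N$ are Clarke's generalized gradient and normal cone, and

$$F^*(y^*;x,0)=\{x^*\mid (x^*,-y^*)\in N_{\operatorname{gph}F}(x,0)\}.$$

His hypotheses are that

(i) $\operatorname{dist}(0,F(\cdot))$ is Lipschitz around $x$;

(ii) on $S$, near $x$, a multiple of this function bounds the distance to $Q$;

(iii) a point of $F(\cdot)$ nearest to the origin can be selected continuously at $x$.

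For Clarke regular graphs he obtained in addition the sign condition $y^*\in-N_{F(x)}(0)$.

How selective is (1.2)? For semialgebraic data, the nonsmooth Sard theory of [1] shows that conditions of this kind leave finitely many objective values; see also [3], [9]. A uniform bound on the number of Clarke critical points under generic linear perturbations is given in [4]. These results do not give the dependence on the degree $d$ of the data. They rest on stratifications, and the general complexity bound of [10] for Whitney stratifications is doubly exponential. By contrast, a polynomial in $n$ variables has $O(d^n)$ critical values, by Bézout's theorem. To our knowledge, neither the sharp order for Clarke conditions nor a lower bound with exponent quadratic in the dimension was known.

In Sect. 2 we show that for a polynomial objective and a fixed, sufficiently large number of defining polynomials, the sharp order is $d^{e(n,m)}$, where

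$$e(n,m)=\max_{1\le k\le n}k(n+m-k)=\begin{cases}nm,&m\ge n,\\ \lfloor (n+m)^2/4\rfloor,&m\le n.\end{cases}\tag{1.3}$$

Neither (i)–(iii) nor the sign condition lowers this exponent. Sect. 3 treats the limiting normal cone and Lipschitz functions. The upper bound uses an idea of Teissier [14] and of Henry, Merle and Sabbah [8]: limits of normals are controlled by the multiplicities of polar varieties (see the survey [6]). We prove the quantitative form that we need.

**Definition 1.1.** A subset of a Euclidean space has *format* $(s,d)$ if it is closed and is a Boolean combination of sign conditions on at most $s$ polynomials of degree at most $d$. Problem (1.1) has format $(s,d)$ if $S$ and $\operatorname{gph}F$ have this format and $f$ is a polynomial of degree at most $d$.

**Definition 1.2.** A point $x\in Q$ is *stationary* if it satisfies (1.2) with some $y^*$. The number $f(x)$ is then a *stationary value*.

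We write $N^{\lim}_\Omega(z)$ for the limiting normal cone. It consists of the limits of proximal (equivalently, regular) normals at nearby points, and $N_\Omega(z)$ is its closed convex hull [13, Chap. 6]. The letters $c,C$ denote positive constants depending only on the dimensions and the number of polynomials.

Varieties are complex, and $\perp$ refers to the bilinear form $\sum\xi_iz_i$. The degree of an affine variety is the sum of the degrees of its irreducible components. We use the following forms of Bézout's theorem [5], [7] and the openness principle [11, (3.10)].

**(B1)** $\deg(V\cap W)\le\deg V\deg W$, and the closure of a linear image of $V$ has degree at most $\deg V$.

**(B2)** If $V$ is irreducible and a polynomial map of degree at most 2 preserves its dimension, then the closure of the image has degree at most $2^{\dim V}\deg V$.

**(B3)** Let $V$ be irreducible and let $q$ be a polynomial not identically zero on $V$. If $q^a$ agrees on $V$ with an affine function, then $\deg(V\cap\{q=0\})\le(\deg V)/a$. Indeed, every component of this hyperplane section has multiplicity at least $a$.

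**(O)** A morphism from a variety of pure dimension $k$ to $\mathbf C^k$ is open, in the Euclidean topology, at each point isolated in its fibre.

## 2. STATIONARY VALUES

We begin with an example which shows the mechanism.

**Example 2.1.** Let $b\ge2$ be an integer, $S=\mathbf R^n$ and $y=(t,v_1,\dots,v_{m-1})$. Define $\operatorname{gph}F$ by

$$\prod_{a=1}^b(v_j-at)=0\quad(1\le j<m),\qquad \prod_{i=1}^n\prod_{a=1}^b\Big(tx_i-at-\sum_{j=1}^{m-1}b^jv_j\Big)=0 .$$

This set has format $(m,2nb)$ and contains $\mathbf R^n\times\{0\}$. For $t\ne0$ the equations say that $v_j=a_jt$ and that some $x_i$ equals $\sum_{j=0}^{m-1}b^ja_j$, with all $a_j\in\{1,\dots,b\}$. These sums form a set $I$ of $b^m$ integers.

Let $x_i\in I$. Take $v_j=a_jt$ with the corresponding digits and with $t\neq0$ small, and move the other coordinates of $x$ slightly to non-integers. Around the resulting point the graph is an affine subspace normal to $(e_i,0)$. Hence

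$$\pm(e_i,0)\in N^{\lim}_{\operatorname{gph}F}(x,0)\quad\text{whenever }x_i\in I.\tag{2.1}$$

After convexification, all $b^{nm}$ points of $I^n$ are stationary for every objective.

The map in this example is not Lipschitz, but that can be remedied.

**Proposition 2.1.** *For all $n,m\ge1$ there is $s_0$ such that, for every sufficiently large $d$, some problem of format $(s_0,d)$ has at least $c\,d^{e(n,m)}$ stationary values, all obtained with $y^*=0$. In this problem $S$ is a ball, $F$ is globally Lipschitz in the Hausdorff distance, and* (i)–(iii) *hold at every feasible point. If $n+m\ge3$, then $f$ is linear and there is exactly one local solution.*

The proof rests on an auxiliary function of $(u,t,v)\in\mathbf R^k\times\mathbf R\times\mathbf R^r$, where $k,r\ge1$. Put $l=r+1$ and $\pi(a)=\prod_{j=1}^b(a-j)$. Fix $\varepsilon>0$ so small that $\pi-\gamma$ has $b$ simple roots in $(0,b+1)$ whenever $|\gamma|\le\varepsilon(b+1)$. The polynomials

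$$p_j(a)=\pi(a_j)-\varepsilon a_{j+1}\quad(j<r),\qquad p_r(a)=\pi(a_r)$$

define a proper map $p:\mathbf R^r\to\mathbf R^r$. Its zero set $\mathcal A\subset(0,b+1)^r$ consists of $b^r$ nondegenerate zeros. For $\alpha\in\mathcal A$ consider the polynomial

$$\ell_\alpha(a)=\prod_{j=1}^r\frac{\pi(a_j)-\pi(\alpha_j)}{(a_j-\alpha_j)\pi'(\alpha_j)} .$$

It equals 1 at $\alpha$. It vanishes at any other $\alpha'\in\mathcal A$, as one sees from the last index at which $\alpha$ and $\alpha'$ differ. Choose distinct numbers $\gamma_\alpha\in[-\varepsilon,\varepsilon]$ and set

$$\theta=\sum_{\alpha}\gamma_\alpha(3\ell_\alpha^2-2\ell_\alpha^3),\qquad J=\pi^{-1}(\{\gamma_\alpha\mid\alpha\in\mathcal A\}).$$

Then $\deg\theta\le3rb$, $\theta(\alpha)=\gamma_\alpha$, $\nabla\theta(\alpha)=0$ and $|J|=b^l$. With a parameter $\tau\in(0,1)$, define for $t>0$

$$T=t^3(\tau-t),\qquad h_i=\pi(u_i)-\theta(v/t),\qquad g_j=t\,p_j(v/t),$$

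$$\beta=\max\Big\{0,\ T-\min_{i\le k}|h_i|-\sum_{j\le r}|g_j|\Big\}.\tag{2.2}$$

For $t\le0$ put $\beta=0$. Finally, let $U=\{\beta>0\}$.

**Lemma 2.1.** *For small $\tau$ the following assertions hold.*

(a) *$\beta$ is globally Lipschitz, and $v/t\in(0,b+1)^r$ on $U$.*

(b) *There is $\kappa>0$ such that any $z\in U$ can be moved out of $U$ by changing $v_1$ by at most $\beta(z)/\kappa$.*

(c) *Let $u\in J^k$, $i\le k$ and $\pi(u_i)=\gamma_\alpha$. Let $\rho_0,\dots,\rho_r$ be nonzero numbers with signs $\sigma_j$ and with $\sum|\rho_j|\le1$. For small $t>0$ there are points $z_t\to(u,0,0)$ at which $h_i=\rho_0T$, $g_j=\rho_jT$ and $v/t\to\alpha$. Near $z_t$ one has $\beta=\max\{0,\beta_0\}$, where $\beta_0=T-\sigma_0h_i-\sum_{j\ge1}\sigma_jg_j$. Moreover,*

$$\nabla\beta_0(z_t)\to-\sigma_0\pi'(u_i)e_i-\sum_{j=1}^r\sigma_jw_j,\tag{2.3}$$

*where the vectors $w_j$ depend only on $\alpha$ and have zero $u$-part.*

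Proof. The constants in $O(\cdot)$ below may depend on $p$ and $\theta$, but not on $\tau$. On $U$ we have $0<t<\tau$ and $|p_j(a)|<t^2$, where $a=v/t$. For small $\tau$ it follows that $a=\alpha+O(t^2)$ for some $\alpha\in\mathcal A$, and so $\nabla\theta(a)=O(t^2)$. Therefore

$$\nabla h_i=\pi'(u_i)e_i+O(t),\qquad \nabla g_j=\big(0,\ p_j(a)-\langle\nabla p_j(a),a\rangle,\ \nabla p_j(a)\big).\tag{2.4}$$

If $i$ attains the minimum in (2.2), then $|h_i|<1$, so $u_i$ is bounded. Thus $\beta$ has a uniform local Lipschitz constant on $U$. It is continuous and vanishes elsewhere, which gives (a).

On $U$, the derivative $\partial g_1/\partial v_1=\pi'(a_1)$ has modulus at least some $2\kappa>0$. For small $\tau$ we have $|\partial h_i/\partial v_1|\le\kappa$, and the remaining terms of (2.2) do not involve $v_1$. Move $v_1$ so that $|g_1|$ increases. Then $\beta$ decreases at a rate of at least $\kappa$ until $U$ is left. This gives (b).

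For (c), use the inverse function theorem to solve $p_j(a)=\rho_jT/t$ near $\alpha$, and then $h_i=\rho_0T$ near $u_i$. For $i'\ne i$ replace $u_{i'}$ by $u_{i'}+t$. Then

$$h_{i'}=\pi(u_{i'})-\gamma_\alpha+\pi'(u_{i'})t+O(t^2).$$

Since $\pi'(u_{i'})\ne0$, we have $|h_{i'}|>T$ for small $t$. This yields the local form of $\beta$. The formulas (2.4) hold at these points too, and imply (2.3). □

Proof of Prop. 2.1. If $n=m=1$, take $F\equiv\mathbf R$, a polynomial with $d-1$ distinct values at real critical points, and a large interval $S$.

Otherwise put $k=\min\{n,\lfloor(n+m)/2\rfloor\}$ and $l=n+m-k$. Then $kl=e(n,m)$ and $l\ge\max\{m,2\}$. Let $y$ consist of $m$ of the coordinates $(t,v)$, including $v_1$. Let $x$ consist of $u$ and the remaining ones. Define

$$\operatorname{gph}F=\mathbf R^{n+m}\setminus U .$$

Clearing powers of $t$ shows that this set has format $(1+k2^l,Cb)$. If $y\in F(x')$, then Lemma 2.1 gives

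$$\operatorname{dist}(y,F(x))\le\beta(x,y)/\kappa\le\kappa^{-1}\operatorname{Lip}(\beta)\,|x-x'| ,$$

so $F$ is Lipschitz.

Let $S$ be a closed ball containing $J^k\times\{0\}$ in its interior. Since $v_1>0$ on $U$, we have $0\in F(x)$ for all $x$. Hence $Q=S$, and (i)–(iii) hold.

Apply Lemma 2.1(c) with $\rho_j=\pm1/l$. Then $\beta_0(z_t)=0$, and near $z_t$ the graph is $\{\beta_0\le0\}$. The vectors (2.3) are therefore limiting normals. Averaging over $\sigma_1,\dots,\sigma_r$, we obtain

$$\mathbf R^k\times\{0\}\subset N_{\operatorname{gph}F}(u,0,0)\quad\text{for all }u\in J^k.$$

Let $f$ be a linear function of $u$ which is injective on $J^k$. It has a single local minimizer on $S$, and at least $b^{kl}$ stationary values with $y^*=0$. It remains to take $b=\lfloor d/C\rfloor$. □

No problem has more stationary values, up to a constant factor.

**Proposition 2.2.** *Every problem of format $(s,d)$, $d\geq1$, has at most $C\,d^{e(n,m)}$ stationary values, where $C$ depends only on $n,m,s$. Hypotheses* (i)–(iii) *are not needed.*

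The proof requires four lemmas. For an irreducible variety $Y\subset\mathbf C^\nu$, $\nu\ge2$, and a polynomial $q$ nonconstant on $Y$, put

$$\operatorname{Con}Y=\operatorname{cl}\{(z,\xi)\mid z\in Y_{\rm reg},\ \xi\perp T_zY\},$$

$$\Gamma(Y,q)=\operatorname{cl}\{(z,\xi+\lambda\nabla q(z))\mid(z,\xi)\in\operatorname{Con}Y,\ \lambda\in\mathbf C\},$$

$$\Lambda(Y,q)=\Gamma(Y,q)\cap\{q=0\}.$$

The first two varieties are irreducible, of dimensions $\nu$ and $\nu+1$. The third is empty or of pure dimension $\nu$. If $Y=\mathbf C^\nu$, we omit it from the notation. The fibre $\Lambda_z(q)$ of $\Lambda(q)$ over $z$ is a cone, and is empty if $q(z)\ne0$.

**Lemma 2.2.** *If $\Omega\subset\mathbf R^\nu$ has format $(s,d)$, there are at most $2^s$ nonconstant polynomials $P$ of degree at most $2d$ such that, for all $z\in\Omega$, every nonzero vector of $N_\Omega^{\lim}(z)$ lies in one of the cones $\Lambda_z(P)$.*

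Proof. Take the nonconstant sums of squares of subfamilies of the defining polynomials. The sets $\Lambda(P)$ are closed, so it suffices to treat a proximal normal $a-z\ne0$, where $z$ is the unique point of $\Omega$ nearest to $a$.

Let $P$ be the sum of the squares of the defining polynomials which vanish at $z$. In a small closed ball around $z$, all real zeros of $P$ belong to $\Omega$. As $z$ is not an interior point, $P$ is nonconstant. Minimizers $z_k$ of $|\cdot-a|^2+kP$ over this ball converge to $z$. For large $k$ they satisfy $2(a-z_k)=k\nabla P(z_k)$, whence $a-z\in\Lambda_z(P)$. □

The next lemma is classical, cf. [6], [8]. We include the short proof.

**Lemma 2.3.** (a) *If $Y'$ is a component of $Y\cap\{q=0\}$, then $\operatorname{Con}Y'$ is a component of $\Lambda(Y,q)$.*

(b) *The form $\omega=\sum\xi_i\,dz_i$ vanishes on the regular part of every irreducible subvariety $W$ of $\Lambda(Y,q)$.*

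(c) *If a nonconstant polynomial $P$ vanishes on $Y$, then $\Lambda_z(P)\perp T_zY$ for all $z$ in a dense Zariski open subset of $Y$.*

Proof. (a) In the normalization of $Y$ take a general point of a prime divisor over $Y'$. Around it there are coordinates $(t,w)$ with $q=t^a$, $a\ge1$. The normalization map $z(t,w)$ is an immersion in $w$, and is a local isomorphism onto $Y_{\rm reg}$ for $t\ne0$.

A covector annihilating the range of $\partial_wz(0,w)$ is thus a limit of covectors annihilating the range of $\partial_wz(t,w)$, $t\neq0$. The latter range is $TY\cap\ker dq$, so these covectors lie in $(TY)^\perp+\mathbf C\nabla q$. Hence $\operatorname{Con}Y'\subset\Lambda(Y,q)$, and the dimensions agree.

(b) At general points of $\Gamma(Y,q)$ we have $\omega=\lambda\,dq$, so $\omega\wedge dq=0$. In the normalized blow-up of $\Gamma(Y,q)$ along $W$, choose a prime divisor $E$ dominating $W$. Near a general point of $E$ there are coordinates with $E=\{t=0\}$ and $q=t^a$, $a\ge1$. Then $\omega\wedge dt=0$, so $\omega$ vanishes on $E$. Since $E\to W$ is generically a submersion, it vanishes on $W_{\rm reg}$.

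(c) Consider the components $W$ of $\Lambda(P)\cap(Y\times\mathbf C^\nu)$. Remove from $Y_{\rm reg}$ the closures of the projections of those which do not dominate $Y$. If $W$ dominates $Y$, then (b) gives $\xi\perp T_zY$ on the dense subset where $W\to Y$ is a submersion. By continuity this holds at all points of $W$ over $Y_{\rm reg}$. □

Now fix a finite family $\mathcal P$ of nonconstant polynomials and a polynomial $f$ on $\mathbf C^\nu$, all of degree at most $D$. Put

$$\Sigma=\Big\{z\ \Big|\ \nabla f(z)\in\operatorname{span}\bigcup_{P\in\mathcal P}\Lambda_z(P)\Big\}.$$

Let $l(z)$ be the maximum of 1 and the dimensions of the projectivized cones $\mathbf P\Lambda_z(P)$, $P\in\mathcal P$. We split $\Sigma$ into the sets $\Sigma_l=\{z\in\Sigma\mid l(z)=l\}$, $1\le l<\nu$.

We also need the polar varieties of $P\in\mathcal P$. For a subspace $L\subset\mathbf C^\nu$ of codimension $j<\nu$, let

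$$\Gamma_L=\{(z,[\xi])\mid(z,\xi)\in\Gamma(P),\ \xi\in L\setminus\{0\}\}\subset\mathbf C^\nu\times\mathbf P^{\nu-1},$$

and let $Z_L$ be its projection to $\mathbf C^\nu$, which is closed. Every component of $\Gamma_L$ has dimension at least $\nu-j$. For generic $L$, the condition $\xi\in L$ lowers the dimension of any prescribed subvariety of $\mathbf C^\nu\times\mathbf P^{\nu-1}$ by at least $j$, or makes it empty.

Consequently, for generic $L$, both $\Gamma_L$ and $Z_L$ are empty or of pure dimension $\nu-j$. No component of $Z_L$ lies in $\{\nabla P=0\}$ or in a hypersurface prescribed in advance. In particular, the components of $Z_L$ are components of $\{\nabla P\in L\}$, and (B1) gives

$$\deg Z_L\le D^j.\tag{2.5}$$

The main step is the following lemma. Its degree bound does not depend on $Y$.

**Lemma 2.4.** *Let $Y\subset\mathbf C^\nu$ be irreducible and let $X\subset Y\cap\Sigma_l$ be finite. There is a polynomial $q$ of degree at most $CD^l$, not identically zero on $Y$, such that*

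$$z\in X,\ q(z)\ne0\quad\Longrightarrow\quad(z,\nabla f(z))\in\operatorname{Con}Y .$$

Proof. *Step 1: a spanning set of normals.* Let $P\in\mathcal P$ vanish on $Y$, let $z\in X$, and let $W$ be a component of $\mathbf P\Lambda_z(P)$, of dimension $j\le l$. A generic $L$ of codimension $j$ meets $W$ in a nonempty finite set which avoids the other components. Its points are isolated in the fibre of $\Gamma_L$ over $z$.

Moreover, this finite set avoids any prescribed linear subspace not containing $W$. Hence $\nu$ successive generic choices of $L$ produce points with the same span as $W$. There are finitely many triples $(P,z,W)$, so the same $\nu$ subspaces of each codimension $j=0,\dots,l$ serve them all. We call the resulting points *marked*.

*Step 2: the polynomial.* For each pair $(P,L)$ just chosen with $Z_L\neq\emptyset$, take a linear map $A:\mathbf C^\nu\to\mathbf C^{\nu-j}$ which is finite on $Z_L$. For $i\le\nu$, the image of $Z_L$ under $z\mapsto(Az,z_i)$ is a hypersurface. Its reduced equation $R_i$ has degree at most $D^l$, by (B1) and (2.5). By finiteness, $R_i$ may be taken monic in the last variable. Expand

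$$R_i(A\zeta,\zeta_i+t)=\sum_\mu r_{i,\mu}(\zeta)\,t^\mu,$$

and select the first coefficient $r_{i,\mu_i}$ which is not identically zero on $Y$.

Let $q$ be the product of all selected coefficients and of all $P\in\mathcal P$ not identically zero on $Y$. Then $\deg q\le CD^l$, and $q\not\equiv0$ on $Y$ by irreducibility.

Fix $z\in X$ with $q(z)\ne0$. For $\zeta\in Y$ and $z'\in Z_L$, both sufficiently close to $z$, we have

$$Az'=A\zeta\quad\Longrightarrow\quad z'=\zeta.\tag{2.6}$$

Indeed, $t=z'_i-\zeta_i$ is a small root of $t^{\mu_i}(r_{i,\mu_i}(\zeta)+O(t))$, while $r_{i,\mu_i}(z)\ne0$.

*Step 3: passage to the limit.* Choose $\zeta_k\to z$ in the open subsets of $Y$ given by Lemma 2.3(c), such that $T_{\zeta_k}Y$ converges to a subspace $T$. Let $[\xi]$ be a marked point over $z$, belonging to $(P,L)$. Then $(z,[\xi])$ is isolated in its fibre of the map

$$\Gamma_L\to\mathbf C^{\nu-j},\qquad(z',[\xi'])\mapsto Az'.$$

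By (O), for large $k$ there are points $(z_k,[\xi_k])\to(z,[\xi])$ in $\Gamma_L$ with $Az_k=A\zeta_k$. By (2.6), eventually $z_k=\zeta_k$. Thus $\xi_k\in\Lambda_{\zeta_k}(P)$ annihilates $T_{\zeta_k}Y$, and so $\xi\perp T$.

Since $q(z)\ne0$, every $P\in\mathcal P$ vanishing at $z$ vanishes on $Y$. Hence $\nabla f(z)$ lies in the span of the marked points over $z$. It therefore belongs to $T^\perp=\lim(T_{\zeta_k}Y)^\perp$, which proves the assertion. □

**Lemma 2.5.** *Let $X\subset\Sigma_l$ be a finite set on which $f$ is injective.*

(a) *If $X$ lies in a linear subspace of dimension $n<\nu$, then $|X|\le CD^{ln}$.*

(b) *If a nonconstant polynomial $H$ of degree $\delta\le D$ vanishes on $X$, then $|X|\le C\delta D^{l(\nu-l)}$.*

Proof. Let $M=CD^l\ge D$ be an integer bounding the degree in Lemma 2.4. Consider the closed embedding

$$\iota(z,\xi)=\big((z^\alpha)_{1\le|\alpha|\le M},\ \xi\big).\tag{2.7}$$

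Give an irreducible $Y$ the *weight* $\|Y\|=\deg\iota(\operatorname{Con}Y)$. Thus $\|\mathbf C^\nu\|=M^\nu$.

Suppose that $q\not\equiv0$ on $Y$ and $\deg q\le\Delta$, where $1\le\Delta\le M$. We claim that the components $Y'$ of the *cut* $Y\cap\{q=0\}$ satisfy

$$\sum\|Y'\|\le2^{\nu+2}\,\frac{\Delta}{M}\,\|Y\|.\tag{2.8}$$

If $q$ is constant on $Y$, the sum is empty. Otherwise $\iota(\Gamma(Y,q))$ is the closure of the image of $\iota(\operatorname{Con}Y)\times\mathbf C$ under a map of degree at most 2. By (B2), its degree is at most $2^{\nu+1}\|Y\|$. Now (2.8) follows from (B3) with $a=\lfloor M/\Delta\rfloor$ and Lemma 2.3(a).

Next let $Y$ be a component of a cut. Under $\iota$, the set $\operatorname{Con}Y\cap\{\xi=\nabla f(z)\}$ is an affine section, so it has at most $\|Y\|$ components. On each of them $df=\omega=0$, by Lemma 2.3(a),(b). Thus $(z,\nabla f(z))\in\operatorname{Con}Y$ for at most $\|Y\|$ points of $X$.

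By Lemma 2.4 and (2.8), the other points of $X\cap Y$ lie in a cut of $Y$ of total weight at most $2^{\nu+2}\|Y\|$. The dimension drops with every cut, so induction gives

$$|X\cap Y|\le C\|Y\|.\tag{2.9}$$

It remains to cover $X$ by cuts of small total weight. In case (a), the subspace arises from $\nu-n$ linear cuts. By (2.8) its weight is at most $CM^n$, as required. In case (b) with $l=1$, the cut $\{H=0\}$ has total weight at most $C\delta M^{\nu-1}$, which also suffices.

In case (b) with $l\ge2$, every $z\in X$ has $\dim\mathbf P\Lambda_z(P)=l$ for some $P$, and we may treat each $P$ separately. Take generic linear forms $\chi_1,\dots,\chi_l$, and put $L_0=\mathbf C^\nu$ and $L_j=\{\chi_1=\dots=\chi_j=0\}$. A projective variety of dimension $l$ meets $\mathbf P(L_l)$, so the points in question lie in $Z_{L_l}$.

The components of $Z_{L_j}$ are among those obtained by cutting the components of $Z_{L_{j-1}}$ with $\chi_j(\nabla P)$. This polynomial vanishes identically on none of them, because $\nabla P$ does not and $\chi_j$ is generic. Likewise, $H$ vanishes on no component of $Z_{L_l}$. Since $Z_{L_0}=\mathbf C^\nu$, (2.8) bounds the total weight of $Z_{L_l}\cap\{H=0\}$ by

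$$CM^\nu\Big(\frac DM\Big)^l\frac\delta M=C\delta D^lM^{\nu-l-1}\le C'\delta D^{l(\nu-l)} .$$

Together with (2.9), this proves (b). □

Proof of Prop. 2.2. Put $\nu=n+m$, $z=(x,y)$ and $D=2d$, and regard $f$ as a function of $z$. Let $\mathcal P$ consist of $y_1,\dots,y_m$ and of the polynomials supplied by Lemma 2.2 for $\operatorname{gph}F$ and $S\times\mathbf R^m$.

A Clarke normal cone lies in the span of the limiting one. The cones $\Lambda_{(x,0)}(y_i)$ span $\{0\}\times\mathbf C^m$. Hence $(x,0)\in\Sigma$ for every stationary $x$.

Let $X$ be a finite set of such points in $\Sigma_l$, with distinct values of $f$. If $l\le m$, Lemma 2.5(a) gives $|X|\le Cd^{nm}$. If $l>m$, Lemma 2.5(b) with $H=y_1$ gives $|X|\le Cd^{k(n+m-k)}$, where $1\le k=\nu-l<n$. Summing over $l$ and using (1.3) completes the proof. □

## 3. APPLICATIONS

We first measure what is gained by omitting convexification. Put $G=\operatorname{gph}F\cap(S\times\mathbf R^m)$, and let $x$ be a local solution satisfying (ii). By exact penalization [2, Prop. 2.4.3], the point $(x,0)$ locally minimizes $f+\rho|y|$ on $G$ for large $\rho$. Consequently,

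$$(-\nabla f(x),-y^*)\in N_G^{\lim}(x,0)\quad\text{for some }y^*.\tag{3.1}$$

This is the well-known Mordukhovich form of (1.2).

**Proposition 3.1.** *In a problem of format $(s,d)$, $d\geq1$, the objective takes at most $Cd^{n+m-1}$ values at feasible points satisfying* (3.1). *For $s\ge m$ this order is attained as $d\to\infty$.*

Proof. Let $\mathcal P$ consist of $y_1$ and the polynomials of Lemma 2.2 for $G$. If (3.1) holds, then $((x,0),(\nabla f(x),y^*))$ belongs to one of the varieties

$$\Lambda(P)\cap\{y=0,\ \xi_x=\nabla f(x)\},\qquad P\in\mathcal P.\tag{3.2}$$

The choice $P=y_1$ covers the zero normal. On each component of (3.2) we have $df=\omega=0$, so $f$ is constant there.

Use (2.7) with $M=2d$ and $\nu=n+m$. By (B2), $\deg\iota(\Gamma(P))\le2^{\nu+1}M^\nu$. By (B3), its section by $y_1=0$ has degree at most $2^{\nu+1}M^{\nu-1}$. The remaining equations of (3.2), including $P=0$, are affine after the embedding. The upper bound now follows from (B1).

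For the lower bound, take Example 2.1 with $f=x_1+\sum_{i\ge2}\varepsilon_ig(x_i)$, where $g$ has degree $b+1$ and takes $b$ distinct values at its real critical points. By (2.1), condition (3.1) holds whenever $x_1\in I$ and $g'(x_i)=0$ for $i\ge2$. For generic $\varepsilon_i$ this gives $b^{m+n-1}$ values. □

**Remark.** Applied to the graph $Q\times\mathbf R$, Prop. 3.1 shows that there are at most $Cd^n$ local minimum values. For $m=n$, the three exponents are thus $n$ for local minima, $2n-1$ for (3.1), and $n^2$ for (1.2).

Our second application is a quantitative form of the nonsmooth Sard theorem of [1]. A *Clarke critical value* of a locally Lipschitz function $\psi$ is a number $\psi(x)$ with $0\in\partial\psi(x)$.

**Proposition 3.2.** *A locally Lipschitz function on $\mathbf R^n$ whose graph has format $(s,d)$, $d\geq1$, has at most*

$$C\,d^{\lfloor(n+1)^2/4\rfloor+1}$$

*Clarke critical values. If $n\ge4$, $s\ge s_0(n)$ and $d$ is large, then some globally Lipschitz function of this kind has at least $c\,d^{\lfloor(n+1)^2/4\rfloor}$ of them.*

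Proof. Put $\nu=n+1$. At points of differentiability, $(\nabla\psi,-1)$ is a regular normal to the graph. Since $\partial\psi(x)$ is the convex hull of limits of gradients, $0\in\partial\psi(x)$ implies $(0,-1)\in N_{\operatorname{gph}\psi}(x,\psi(x))$.

Take for $f$ the last coordinate, and for $\mathcal P$ the polynomials of Lemma 2.2 for $\operatorname{gph}\psi$. Then $(x,\psi(x))$ belongs to $\Sigma$ and, as $\nabla f\neq0$, is a zero of some $P\in\mathcal P$. Lemma 2.5(b) with $H=P$ gives the upper bound.

For the lower bound, use Lemma 2.1 with $k=\lfloor\nu/2\rfloor$ and $l=\lceil\nu/2\rceil\ge3$. Write $v'=(v_j)_{j\ne2}$ and $x=(u,t,v')$, and define

$$\varphi(t,v')=\begin{cases}t\,\min\{b+1,\ \max\{0,\ \pi(v_1/t)/\varepsilon\}\},&t>0,\\ \max\{0,\ -t-\sum_{j\ne2}|v_j|\},&t\le0.\end{cases}$$

The truncated polynomial is Lipschitz, and is constant on each side of a bounded interval. Hence $\varphi$ is Lipschitz. Choose $\eta>0$ with $\eta\operatorname{Lip}(\beta)\le1/2$. By the contraction principle, the equation

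$$v_2=\varphi(t,v')+\eta\beta(u,t,v)\tag{3.3}$$

defines a globally Lipschitz function $v_2=\psi(x)$, with $\psi(u,0,0)=0$. Its graph has format $(s_0(n),Cb)$. We claim that

$$0\in\operatorname{int}\partial\psi(u,0,0)\quad\text{for all }u\in J^k.\tag{3.4}$$

Where $t<0$, or where $t>0$ and $v_1/t$ is large, we have $\psi=\varphi$. Thus $\partial\psi(u,0,0)$ contains the vectors $(0,-1,\pm1,\dots,\pm1)$ and $(0,b+1,0)$. Their convex hull is a neighbourhood of zero in the subspace of the variables $(t,v')$. To prove (3.4), it therefore suffices to find, for each $i$, two elements of $\partial\psi(u,0,0)$ whose $u$-parts are a positive and a negative multiple of $e_i$.

For $t>0$ and $v/t$ near $\mathcal A$ the truncation is inactive, and (3.3) reads $g_1+\varepsilon\eta\beta=0$. Apply Lemma 2.1(c) with

$$\rho_0=\pm\frac1l,\qquad\rho_1=-\frac{\varepsilon\eta}{l(1+\varepsilon\eta)},\qquad\rho_2=\dots=\rho_r=\frac1l .$$

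Then $\beta(z_t)=T/(l(1+\varepsilon\eta))>0$, so $z_t$ satisfies (3.3). Near the corresponding point $\psi$ is smooth, and

$$\nabla_u\psi=\frac{\eta\nabla_u\beta_0}{1-\eta\,\partial\beta_0/\partial v_2}.$$

The denominator lies in $[1/2,3/2]$. By (2.3), the limits of $\nabla\psi$ for the two signs of $\rho_0$ are the required elements. This proves (3.4).

Finally, add to $\psi$ a sufficiently small linear function of $u$ which is injective on $J^k$. The format is unchanged. By (3.4), the new function has at least $b^{kl}$ Clarke critical values, and we take $b=\lfloor d/C\rfloor$. □

**Remark.** In Prop. 2.1 the inclusion $0\in F(x)$ is redundant and the multiplier is zero. An exponent quadratic in the dimension requires neither feature. Let $\psi$ be the final function of the last proof, and minimize $x_{n+1}$ subject to the single Lipschitz equation $\psi(x)-x_{n+1}=0$. Every Clarke critical value of $\psi$ is then a stationary value, with $y^*=1$.

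## CONCLUSION

For problems of format $(s,d)$, with $n,m$ and a sufficiently large $s$ fixed, the worst-case number of values left by condition (1.2) has exact order $d^{e(n,m)}$. This order remains the same for Lipschitz maps satisfying (i)–(iii). It also remains the same when the sign condition of [12] is added, because $y^*=0$ satisfies that condition. The loss is caused by convexification: for the limiting condition (3.1) the order is $d^{n+m-1}$, which is strictly smaller whenever $n\ge2$ and $n+m\ge4$.

For Lipschitz functions of $n\ge4$ variables our two bounds differ by one factor of $d$. The proof of Prop. 2.2 saves this factor because all points $(x,0)$ lie in a hyperplane. We do not know whether it can also be removed from Prop. 3.2.
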